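# Dependent Quantile Pyramids Are Learned at the Noiseless Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dependent quantile pyramid builds its quantile regression curves from Gaussian processes. We ask how fast the curves can be recovered from data that such a pyramid generates. For processes of smoothness $\alpha$ on $[0,1]^d$, regression theory suggests the rate $n^{-\alpha/(2\alpha+d)}$. We show that, for infinite dyadic pyramids whose beta parameters are subexponential with summable reciprocals, the posterior contracts at rate $n^{-\min(1,\alpha/d)+o(1)}$. This holds uniformly in the covariate and the quantile level, at prior-almost every truth. For $\alpha\le d$, it is the rate available when the whole conditional distribution is revealed at every design point. We also find the exponents for geometrically growing parameters and prove matching lower bounds. Every pyramid of fixed finite depth is learned more slowly than the subexponential limit.

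## 1 Introduction

### 1.1 Rates in quantile regression

A regression curve of smoothness $\alpha$ in $d$ variables has minimax rate $n^{-\alpha/(2\alpha+d)}$ (Stone, 1982), and quantile regression (QR) attains the same rate (Chaudhuri, 1991). Faster rates are known for curves along which the density is irregular. An edge can be located at rate $n^{-\alpha/(\alpha+d)}$ (Korostelev and Tsybakov, 1993). For $d=1$, if one-sided errors put mass of order $u^\gamma$ within $u$ of their endpoint, the boundary is estimable at rate $n^{-\alpha/(1+\gamma\alpha)}$ (Hall and Van Keilegom, 2009; Jirak et al., 2014). These results concern one distinguished curve. They approach the noiseless rate $n^{-\alpha}$ only as the error density develops an extreme pole.

### 1.2 Asymptotics for quantile pyramids

Hjort and Walker (2009) introduced the quantile pyramid (QP). They proved consistency when its depth grows with $n$, and Bernstein–von Mises theorems for a pseudo-posterior. Rodrigues et al. (2019) extended consistency to linear QR. For the related Pólya trees, Castillo (2017) obtained a Donsker theorem at rate $n^{-1/2}$.

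An and MacEachern (2023) defined the process of dependent quantile pyramids (DQP) by attaching a Gaussian process to every split. They established the existence of the infinite process and fitted finite versions. We know of no published rate for the infinite process.

### 1.3 Our contribution

We determine how fast a DQP is learned when the truth is drawn from it. Let $a_m$ be the beta parameter at level $m$. For a Matérn correlation of smoothness $\alpha$, the rates are as follows, up to factors $n^{o(1)}$.

| Pyramid | Rate |
|---|---|
| infinite, $a_m$ subexponential, $\sum 1/a_m<\infty$ | $n^{-\min(1,\alpha/d)}$ |
| infinite, $a_m\asymp 4^{sm}$, $d/\alpha\ge\max\{1,2s/(1+s)\}$ | $n^{-\alpha/(d+\alpha\min(2s,1))}$ |
| fixed finite depth | no faster than $n^{-\alpha/(d+\alpha)}$ |

The upper bounds hold for all QR curves at once, and hence for the conditional mean. They are a form of nonparametric superefficiency (Brown et al., 1997), here by a power of $n$ and on a set of full prior probability.

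The reason is that a pyramid leaves recognizable kinks at dyadic quantile levels. These act like the marks on a ruler, so the level of a response value can be read more accurately than its empirical rank would allow.

Section 2 describes the model, and Section 3 states the results. Section 4 draws consequences for inference. Section 5 discusses what remains open.

## 2 The Dyadic Process of Dependent Quantile Pyramids

### 2.1 Canonical construction

Let $\mathcal X=[0,1]^d$. Let $\mathcal D_m$, $m\ge0$, consist of the intervals $[j2^{-m},(j+1)2^{-m}]\subset[0,1]$, which we call *cells* of level $m$. We write $g(I)$ for the increment of a function $g$ over an interval $I$.

Let $Z$ be a centered Gaussian process on $\mathcal X$ with unit variance, and attach an independent copy $Z_I$ to each cell. With $\Psi_m$ the Beta$(a_m,a_m)$ distribution function, put
$$\psi_m(z)=2\Psi_m^{-1}(\Phi(z))-1,\qquad W_{x,I}=\psi_m(Z_{x,I}),\quad I\in\mathcal D_m .$$
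Set $Q_x(0)=0$ and $Q_x(1)=1$. The left and right halves of $I$ receive the fractions $(1+W_{x,I})/2$ and $(1-W_{x,I})/2$ of $Q_x(I)$.

This is the binary martingale construction of An and MacEachern (2023), with $a_m=2^{-m-1}c_{m+1}$ in their notation. A *finite* pyramid stops after a fixed positive number of levels and interpolates linearly. The *infinite* pyramid uses all levels.

Write $\Pi$ for the law of $Q$, and $F_x=Q_x^{-1}$. Given $Q$, we observe $n$ independent pairs with law $P_Q$, under which $X$ is uniform on $\mathcal X$ and $Y\mid X=x\sim F_x$.

### 2.2 Conditions

**(A$_s$)** The sequence $a_m$ is nondecreasing. If $s=0$, then $\sum1/a_m<\infty$ and $\log a_m=o(m)$. If $s>0$, then $a_m\asymp4^{sm}$.

**(B$_\alpha$)** The paths of $Z$ lie in the Hölder space $C^\beta(\mathcal X)$ for every $\beta<\alpha$, where $0<\alpha\le\infty$.

**(C$_\alpha$)** $Z$ is stationary with spectral density at least $c(1+|\omega|)^{-2\alpha-d}$, where $\alpha<\infty$.

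Summability in (A$_0$) is Hjort and Walker's condition for absolute continuity, and their example $a_m\propto m^3$ satisfies (A$_0$). A Matérn correlation of smoothness $\alpha$ satisfies (B$_\alpha$) and (C$_\alpha$). An and MacEachern use the exponential correlation, for which $\alpha=1/2$, and the Gaussian correlation, which satisfies (B$_\infty$).

Put $\gamma=\min(2s,1)$ and
$$\kappa=\max(1,d/\alpha)+\gamma .$$

## 3 Theoretical Results

Appendix A collects notation and standard facts, and Appendix B contains the proofs. In the lemmas we assume (A$_s$) and (B$_\alpha$), fix a non-integer $\beta\in(0,\min(\alpha,d))$, and put $p=d/\beta>1$.

### 3.1 Landmarks

Let $b_m=C_0\sqrt{m/a_m}$, with $C_0$ a large constant. At deep levels, $b_m$ bounds every $|W_{x,I}|$, $I\in\mathcal D_m$. Call the common endpoint of adjacent cells $I^-,I^+\in\mathcal D_m$, with $I^-$ on the left, a *landmark of level $m$* for $Q_x$ if
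$$\log\{Q_x(I^+)/Q_x(I^-)\}\ge1000\,b_m .$$
A kink this large cannot occur near the middle of a level $m$ cell. Nevertheless, landmarks are plentiful.

**Lemma 1.** *There are deterministic powers of two $\ell=\ell_n=n^{o(1)}$, with $\ell\ge(\log n)^3$, such that almost every $Q$ has the following properties for all large $n$ and all $x$.*

*(G1) If $|t-t'|\ge n^{-2}$, then $|Q_x(t)-Q_x(t')|\ge|t-t'|/\ell$ and $\|Q_\cdot(t)-Q_\cdot(t')\|_\beta\le\ell|t-t'|$.*

*(G2) If $I\in\mathcal D_m$ and $2^{-m}\le1/\ell$, then $Q_x$ differs from its chord on $I$ by at most $8b_mQ_x(I)$.*

*(G3) If $n^{-2}\le2^{-m}\le1/\ell$, then $b_m\ge2^{-sm}/\ell$, and each cell of length $\ell2^{-m}$ has a landmark of level $m$ in its interior.*

*(G4) If $s>0$, then $Q_x$ is the integral of a positive function $q_x$. For non-dyadic $t,t'$ in a cell $I$ with $|I|\ge n^{-2}$,*
$$\|q_\cdot(t)^{\pm1}-q_\cdot(t')^{\pm1}\|_\beta\le\ell|I|^s .$$
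*Moreover, the landmark in (G3) can be chosen so that*
$$J_x(t):=1/q_x(t-)-1/q_x(t+)\ge2^{-sm}/\ell .$$

Let $\mathcal G_n$ be the set of pyramids with these properties at $n$ and at all larger sample sizes. These sets increase, and $\Pi(\mathcal G_n)\to1$. The next four lemmas hold for all sufficiently large $n$.

### 3.2 Subexponential parameters

For $Q,Q'\in\mathcal G_n$, write $D=Q'-Q$, and let $\mu(u)$ be the Lebesgue measure of $\{(x,t):|D_x(t)|>u\}$.

A shift of the quantile levels would move landmarks into the interior of cells. So two pyramids that differ must disagree substantially about the probability of some short interval nearby. This is analogous to recognizability of substitution sequences (Mossé, 1992).

**Lemma 2.** *Let $s=0$. Let $\Delta\le1$ and $L\ge\ell$ be powers of two with $\|D\|_\infty\le\Delta$ and $h:=\Delta L^{-6}\ge n^{-2}$. Let $K$ be a cell of length $w:=\min(1,L^3\Delta)$. If $|D_x(t_*)|\ge\Delta/(2L)$ for some $t_*\in K$, then some cell $I\subset K$ of length $h$ satisfies*
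$$|(F'_x\circ Q_x)(I)-h|\ge L^{-9}h .$$

The next lemma, a localized hyperbolic cross approximation (see Dũng et al., 2018), shows that a discrepancy confined to a small set has a short description.

**Lemma 3.** *There is a fixed family $\mathcal A_n$ of at most $n^C$ functions with the following property. If $\|D\|_\infty\le\Delta$ and $n^{-1}\le\rho\le\Delta$, then $D$ is uniformly within $\rho$ of a sum of $N$ members of $\mathcal A_n$, where*
$$N\le\ell^C(\Delta/\rho)\,\rho^{-p}\mu(\rho/\ell^2).$$

By Lemma 2, data can detect a discrepancy that occupies a large set relative to its description length. Together the two lemmas give a recursion for $\mu$, which we iterate in the manner of De Giorgi's level set argument.

**Lemma 4.** *Let $s=0$ and $\varepsilon>0$. Each $Q\in\mathcal G_n$ can be assigned a set $\mathcal E_n(Q)$ of samples, of $P_Q^n$-probability at least $1-n^{-2}$, so that*
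$$\|Q'-Q\|_\infty>n^{-1/p+\varepsilon}\quad\Longrightarrow\quad\mathcal E_n(Q)\cap\mathcal E_n(Q')=\emptyset .$$

### 3.3 Geometric parameters

When $s>0$, the conditional density is nearly constant on each side of a landmark. Counts near its estimated position then measure the error in that position, and this correction can be repeated.

**Lemma 5.** *Let $s>0$, $p\ge2s/(1+s)$ and $\varepsilon>0$. There is an estimator $\hat Q$ such that, for every $Q\in\mathcal G_n$,*
$$P_Q^n\big(\|\hat Q-Q\|_\infty>n^{-1/(p+\gamma)+\varepsilon}\big)\le n^{-2}.$$

### 3.4 The rate of learning

As in Doob's consistency theorem, we pass to the posterior by working under the joint law of the truth and the data.

**Theorem 1.** *Assume (A$_s$) and (B$_\alpha$). If $s>0$, assume also that $d/\alpha\ge\max\{1,2s/(1+s)\}$. Then, for $\Pi$-almost every $Q$ and every $\varepsilon>0$,*
$$\Pi\Big(Q':\sup_{x,\tau}|Q'_x(\tau)-Q_x(\tau)|>n^{-1/\kappa+\varepsilon}\ \Big|\ (X_i,Y_i)_{i\le n}\Big)\to0\qquad P_Q^\infty\text{-almost surely}.$$

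In the next theorem, $\Pr$ denotes the joint law, and estimators may be randomized.

**Theorem 2.** *Assume (B$_\alpha$), and fix $x_0\in\mathcal X$ and $\varepsilon>0$.*

*(a) Under (A$_s$) and (C$_\alpha$), for every $\tau\in(0,1)$ and all estimators $T_n$,*
$$\Pr\big(|T_n-Q_{x_0}(\tau)|\le n^{-\alpha/(d+\gamma\alpha)-\varepsilon}\big)\to0 .$$
*For a finite pyramid satisfying (C$_\alpha$), the same holds with $\gamma=1$.*

*(b) Under (A$_0$), for all estimators $\hat Q$,*
$$\Pr\big(\sup_\tau|\hat Q_{x_0}(\tau)-Q_{x_0}(\tau)|\le n^{-1-\varepsilon}\big)\to0 .$$

A posterior draw is a randomized estimator. The exponent in Theorem 1 is therefore exact under (C$_\alpha$), and also whenever $s=0$ and $\alpha\ge d$.

## 4 Posterior Inference

### 4.1 Quantiles and means

Take $a_m\propto m^3$. With one covariate and the exponential correlation, all QR curves are learned at rate $n^{-1/2+o(1)}$. The minimax rate at this smoothness is $n^{-1/4}$, and a finite pyramid has exponent at most $1/3$. With the Gaussian correlation, the rate is $n^{-1+o(1)}$ in every dimension.

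The conditional mean $\int_0^1Q_x(\tau)\,d\tau$ inherits the upper bounds. Taking $Z$ constant in $x$ gives the QP of Hjort and Walker. Thus, at almost every distribution drawn from their prior, the posterior locates the mean to within $n^{-1+o(1)}$, while the sample mean has error of order $n^{-1/2}$.

### 4.2 Credible intervals

This precision relies on the landmarks sitting at exactly dyadic levels. A perturbation too small to be detected consistently destroys coverage. Let $\zeta$ be smooth and compactly supported, with $\zeta(0)=1$.

**Corollary 1.** *Assume the conditions of Theorem 1 with $\alpha<\infty$. Let $v=n^{-1/(2\alpha+d)}$, and draw the sample from*
$$Q_x^{(n)}(\tau)=Q_x\big(\tau+v^\alpha\zeta((x-x_0)/v)\,\tau(1-\tau)\big).$$
*For $\Pi$-almost every $Q$, these sample laws are contiguous to $P_Q^n$. Under them, the equal-tailed credible interval of any fixed level below one for the median at $x_0$ has coverage tending to zero.*

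## 5 Discussion

The deep levels of a pyramid barely move its QR curves, yet they determine how fast those curves are learned. When $s=0$, the proof of Theorem 2(a) remains valid if all of $F_{X_i}$ is observed. For $\alpha\le d$, one response per design point thus yields the same exponent as the entire conditional distribution.

The results concern truths drawn from the prior and do not identify the $n^{o(1)}$ factors. They leave open the exact rate when $s>0$ and $Z$ is smoother than Theorem 1 allows, as well as oblique and non-binary pyramids. An and MacEachern fit shallow pyramids with $c_m=(m+5)^2$. Continuing that choice indefinitely gives $a_m\to0$, which is outside our conditions.

## Appendix A

- $\|\cdot\|_\beta$ is the Hölder norm in $x$, normalized to dominate the supremum norm. Constants $c,C$ may change between occurrences. We write $u\lesssim v$, or $u=\tilde O(v)$, for $|u|\le\ell^Cv$.
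- By (G1) and monotonicity, both $Q_x$ and $F_x$ increase by at most $\ell u$ over an interval of length at most $u$, whenever $u\ge n^{-2}$.
- $\mathsf P_k$ is the $L^2$ projection, in $x$, onto polynomials of degree at most $\lfloor\beta\rfloor$ on each dyadic cube of side $2^{-k}$. Its kernel is bounded by $C2^{kd}$, and $\|g-\mathsf P_kg\|_\infty\le C2^{-k\beta}\|g\|_\beta$.
- $\mathsf E_m$ averages in $t$ over the cells of $\mathcal D_m$. We set $\mathsf P_{-1}=\mathsf E_{-1}=0$.
- *Bernstein's inequality.* With probability at least $1-2e^{-nz}$, the empirical mean $\mathbb P_ng$ satisfies
$$|\mathbb P_ng-Pg|\le\sqrt{2zPg^2}+z\|g\|_\infty.\tag{1}$$
- *Caffarelli's (2000) theorem.* The increasing map carrying $N(0,1)$ to a density $e^{-V}$ on an interval, with $V''\ge c>0$, is $c^{-1/2}$-Lipschitz.
- *Cameron–Martin bound.* If $Z$ has spectral density $f$ and $g$ is smooth with compact support, the laws of $Z$ and $Z+g$ are within $C(\int|\hat g|^2/f)^{1/2}$ in total variation.

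## Appendix B

**Proof of Lemma 1.** By Fernique's theorem, $\|Z\|_\beta$ has a sub-Gaussian tail. By Borel–Cantelli, almost surely $\max_{I\in\mathcal D_m}\|Z_I\|_\beta\le C_0\sqrt m$ for all large $m$.

The density of $W_{x,I}$ is proportional to $(1-w^2)^{a_m-1}$. Caffarelli's theorem gives $\psi_m'\le(2a_m-2)^{-1/2}\le a_m^{-1/2}$ for large $m$. As $\psi_m(0)=0$, we get $|W_{x,I}|\le b_m$. Also $b_m\to0$, because $1/a_m$ is monotone and summable.

The function $\chi=(2a_m-2)^{1/2}\psi_m$ satisfies $|\chi'|\le1$. Differentiating the change of variables formula gives
$$\chi''=\chi'\{\chi\chi'/(1-\psi_m^2)-z\}.$$
By induction, $|\chi^{(j)}(z)|\le C_j(1+|z|)^{C_j}$ wherever $|\psi_m|\le1/2$. Hence, for large $m$,
$$\|\log(1\pm W_I)\|_\infty\le2b_m,\qquad\|\log(1\pm W_I)\|_\beta\le m^Ca_m^{-1/2}.\tag{2}$$
The finitely many remaining cells contribute random constants, which $\ell$ eventually absorbs.

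*(G1).* For $I\in\mathcal D_m$, the quantity $\log\{Q_x(I)/|I|\}$ is a sum of terms $\log(1\pm W)$, one for each ancestor of $I$. By (2), it is $o(m)$ uniformly, and its Hölder norm is polynomial in $m$. Thus
$$Q_x(I)\ge2^{-m-o(m)},\qquad\|Q_\cdot(I)\|_\beta\le2^{-m+o(m)},\tag{3}$$
where $o(m)$ is deterministic apart from an additive constant. Any interval contains a cell of at least a quarter of its length. Up to endpoints, it is also a union of cells with at most two of each length. This gives (G1).

*(G2).* On $I$, the linear interpolants at levels $j\ge m$ and $j+1$ differ by at most $\frac12b_j(3/4)^{j-m}Q_x(I)$. Since $b_j\le(1+j-m)b_m$, these terms sum to at most $8b_mQ_x(I)$.

*(G3).* The bound on $b_m$ follows from (A$_s$). By continuity, we can cover $\mathcal X$ by finitely many sets $B$ with $\Pr(\inf_BZ\ge1)\ge\pi_0>0$.

Let $k=\lceil m^{2/3}\rceil$, and let $H\in\mathcal D_{m-k}$ have midpoint $t$. Say that $H$ *succeeds on $B$* if, throughout $B$, we have $Z_H\le0$ and $Z_I\ge1$ for the $2(k-1)$ cells of levels $m-k+1,\dots,m-1$ with endpoint $t$. These events are independent over $H$ and have probability at least $\pi_0^{2k}$.

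The normal limit of the beta law gives $\psi_j(1)\sim(2a_j)^{-1/2}$. So success implies, for $x\in B$ and the level $m$ cells adjacent to $t$,
$$\log\frac{Q_x(I^+)}{Q_x(I^-)}\ge2\sum_{j=m-k+1}^{m-1}\psi_j(1)\ge c\,m^{1/6}b_m .\tag{4}$$
Thus $t$ is a landmark when $m$ is large.

A cell containing at least $m\pi_0^{-2k}$ cells $H$ has no success on $B$ with probability at most $e^{-m}$. There are at most $2^{m+1}$ such cells, so Borel–Cantelli applies. Since $2^km\pi_0^{-2k}=2^{o(m)}$, (G3) follows.

*(G4).* For $s>0$, the series $\log q_x(t)=\sum_{I\ni t}\log(1\pm W_{x,I})$ converges by (2). Its tail from level $m$ is $O(m^C2^{-sm})$ in Hölder norm and $O(b_m)$ in supremum norm. The first bound gives the stated inequality. The second, with (4) and the boundedness of $\log q$, gives the bound on $J_x(t)$. ∎

**Proof of Lemma 2.** Drop $x$, and put $S(t)=F'(Q(t))-t$, so that $Q(t)=Q'(t+S(t))$. Let $u=S(t_*)$. By (G1) for $Q'$,
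$$\Delta/(2L^2)\le|u|\le L\Delta .$$
Suppose the conclusion fails. There are at most $L^9$ cells of length $h$ in $K$, so $S$ varies by at most $h$ over their endpoints. Since $t+S(t)$ is increasing, $|S-u|\le3h$ on $K$. If $w=1$, this contradicts $S(0)=0$.

Otherwise, choose $r=2^{-m}$ with $2|u|\le r<4|u|$. Then $r\ge\Delta/L^2$ and $\ell r\le w$. By (G3), $Q$ has a level $m$ landmark $t$ with $[t-r,t+r]\subset K$. Put $H^-=[t-r/4,t]$ and $H^+=[t,t+r/4]$. By (G2), both ratios $Q(H^\pm)/Q(I^\pm)$ are within $8b_m$ of $1/4$. Hence
$$\log\{Q(H^+)/Q(H^-)\}\ge900\,b_m .$$

Because $r/4<|u|\le r/2$, both translates $H^\pm+u$ lie in a single cell of $\mathcal D_m$. By (G2), each carries a fraction within $16b_m$ of $1/4$ of that cell's $Q'$-increment. Hence
$$\log\{Q'(H^++u)/Q'(H^-+u)\}\le130\,b_m .$$

On the other hand, $|S-u|\le3h$ gives $|Q(H^\pm)-Q'(H^\pm+u)|\le6Lh$, while $Q(H^\pm)\ge\Delta/(4L^3)$. The relative difference is at most $24L^{-2}\le b_m$. So the two logarithms differ by at most $3b_m$, a contradiction. ∎

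**Proof of Lemma 3.** Let $D_{k,m}=(\mathsf P_k-\mathsf P_{k-1})(\mathsf E_m-\mathsf E_{m-1})D$, for the $O(\log^2n)$ pairs with $2^{-k\beta}\ge n^{-2}$ and $2^{-m}\ge n^{-2}$. By (G1), their sum is within $C\ell n^{-2}$ of $D$, and
$$\|D_{k,m}\|_\infty\le C\ell\,2^{-k\beta-m}.$$
Consider a box formed by a dyadic cube of side $2^{-k}$ and a cell of $\mathcal D_m$. On it, $D_{k,m}$ is a polynomial in $x$. It is bounded by $C$ times the average of $|D|$ over the parent box, obtained by lowering each nonzero index $k,m$ by one.

Keep the pieces whose supremum exceeds $\rho/\ell$. Round their coefficients, in coordinates rescaled to the cube, to multiples of $n^{-2}$. The possible rounded pieces form $\mathcal A_n$. Since $\ell\ge(\log n)^3$, the total error is at most $\rho$.

A retained box has volume
$$2^{-kd-m}\ge(2^{-k\beta-m})^p\ge(\rho/\ell^3)^p .$$
The average of $|D|$ over its parent is at least $2\rho/\ell^2$. So the set $\{|D|>\rho/\ell^2\}$ fills at least a fraction $\rho/(\ell^2\Delta)$ of the parent. For fixed $(k,m)$, the parents are disjoint and have at most $2^{d+1}$ children each. Summing over $(k,m)$ gives the bound on $N$. ∎

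**Proof of Lemma 4.** Take $Q,Q'\in\mathcal G_n$ with $\|D\|_\infty>n^{-1/p+\varepsilon}$, and a power of two $\Delta$ with $\Delta/2<\|D\|_\infty\le\Delta$. Fix an integer $i_0>2/\varepsilon$. Let $L$ be one of the numbers $L_i=\ell^{40^i}$, $0\le i\le i_0$, each of which is $n^{o(1)}$.

Let $h,w$ be as in Lemma 2, and put $\rho=\Delta L^{-38}$. Lemma 3 supplies $\tilde D$, a sum of $N$ members of $\mathcal A_n$, with $\|\tilde D-D\|_\infty\le\rho$. As $\|D\|_\infty>\rho$,
$$1\le N\le L^C\Delta^{-p}\mu(\Delta/L^{40}).\tag{5}$$
We call $(\Delta,L,\tilde D)$ a *code* of size $N$.

*Step 1: a test function.* At each $x$, select the cells $K$ of length $w$ with $\sup_K|\tilde D_x|>3\Delta/(4L)$. Let $\mathcal I_x$ be the set of $j$ for which $[(j-1)h,jh]$ lies in a selected cell. This set depends only on the code, and
$$\mathfrak m:=\int h\,\#\mathcal I_x\,dx\ge\mu(\Delta/L).$$
Define $y_j=Q_x(jh)$, $\theta_j=\{F'_x(y_j)-F'_x(y_{j-1})\}/h-1$, and
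$$\phi(x,y)=\sum_{j\in\mathcal I_x}\theta_j1\{y_{j-1}<y\le y_j\}.$$
By (G1), $h/L\le y_j-y_{j-1}\le Lh$ and $|\theta_j|\le L^2$. Lemma 2 applies to each selected cell, so one of its at most $L^9$ indices has $|\theta_j|\ge L^{-9}$. Therefore
$$(P_{Q'}-P_Q)\phi=\int h\sum_{j\in\mathcal I_x}\theta_j^2\,dx\ge L^{-27}\mathfrak m.\tag{6}$$

*Step 2: bounding $\phi$ using only one pyramid and the code.* From $Q$ and the code, compute
$$\tilde y_j=Q_x(jh),\qquad\tilde F_j=\mathrm{Leb}\{t:Q_x(t)+\tilde D_x(t)\le\tilde y_j\}.$$
From $Q'$ and the code, compute instead
$$\tilde y_j=Q'_x(jh)-\tilde D_x(jh),\qquad\tilde F_j=F'_x(\tilde y_j).$$
In both cases, $|\tilde y_j-y_j|\le\rho$ and $|\tilde F_j-F'_x(y_j)|\le L\rho$. Substitute these values in the definition of $\phi$ to obtain $\tilde\phi$. Since $\rho/h=L^{-32}$, we have $|\tilde\phi-\phi|\le e$, where
$$e=\sum_{j\in\mathcal I_x}\Big[2L^{-31}1\{\tilde y_{j-1}<y\le\tilde y_j\}+L^21\{\mathrm{dist}(y,\{\tilde y_{j-1},\tilde y_j\})\le\rho\}\Big].$$
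For $P=P_Q$ and for $P=P_{Q'}$, (G1) gives
$$Pe\le8L^{-29}\mathfrak m,\qquad|\tilde\phi\pm e|\le4L^2,\qquad P(\tilde\phi\pm e\ne0)\le2L^2\mathfrak m.\tag{7}$$
Let $g^+=\tilde\phi+e$ be computed from $Q$, and $g^-=\tilde\phi-e$ from $Q'$. Then $g^-\le\phi\le g^+$. By (6) and (7),
$$P_{Q'}g^--P_Qg^+\ge\tfrac12L^{-27}\mathfrak m.\tag{8}$$

*Step 3: the sets $\mathcal E_n$.* The two recipes in Step 2 assign two bounded functions to any pyramid and any code. There are at most $n^{CN}$ codes of size $N$.

Let $\mathcal E_n(Q)$ be the event that (1) holds, with $P=P_Q$ and $z=C_1N(\log n)/n$, for both functions assigned to $Q$, every code of size $N$, and every $N\ge1$. For large $C_1$, a union bound shows that this event has probability at least $1-n^{-2}$. Its definition involves no second pyramid, and it is jointly measurable in $Q$ and the sample.

*Step 4: iteration.* Suppose a sample lies in $\mathcal E_n(Q)\cap\mathcal E_n(Q')$. Since $\mathbb P_ng^-\le\mathbb P_ng^+$, (7) and (8) give
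$$\tfrac12L^{-27}\mathfrak m\le16L^3\sqrt{\mathfrak mz}+8L^2z .$$
So $\mathfrak m\le CL^{60}z$. With (5), this yields
$$\mu(\Delta/L)\le\frac{L^C}{n\Delta^p}\,\mu(\Delta/L^{40})\le n^{-\varepsilon/2}\mu(\Delta/L^{40}).$$
Taking $L=L_0$ in (5) gives $\mu(\Delta/L_1)\ge n^{-1}$. Applying the last display at $L_1,\dots,L_{i_0}$ then gives $\mu(\Delta/L_{i_0}^{40})\ge n^{i_0\varepsilon/2-1}>1$, which is impossible. ∎

**Proof of Lemma 5.** We split the sample into a bounded number of batches of comparable size. Each probabilistic bound below is needed $n^{O(1)}$ times. The powers of $\ell$ absorb the logarithms that make the total failure probability at most $n^{-2}$.

Start with the empirical quantile functions in cubes of side of order $n^{-1/(2d)}$. By (G1) and the Dvoretzky–Kiefer–Wolfowitz inequality, their uniform error is at most $n^{-c}$ for some $c>0$. We may assume $\varepsilon<c$.

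Now suppose $\|\hat Q-Q\|_\infty\le\Delta$, where $\Delta$ is a known power of two in $[n^{-1/(p+\gamma)+\varepsilon},n^{-\varepsilon}]$. Let $R\asymp n^\eta$ be a power of two, with $\eta>0$ small and independent of $\Delta$, and let $s'=\min(s,1)$. We use two fresh batches to reduce the error to $\tilde O(\Delta R^{-s'})$. A bounded number of such rounds proves the lemma.

*Step 1: scales.* Let $k_0$ be least with $2^{-k_0\min(\beta,1)}\le1/R$. Let $k_1$ be greatest with $2^{(k_1-k_0)\beta}\Delta/R\le1$. Put $\mathsf M_{k_0}=\mathsf P_{k_0}$ and $\mathsf M_k=\mathsf P_k-\mathsf P_{k-1}$ for $k_0<k\le k_1$. These operators act separately on the dyadic cubes $B$ of side $2^{-k_0}$. Since $Q=\sum_k\mathsf M_kQ+\tilde O(\Delta/R)$, it suffices to estimate each $\mathsf M_kQ$ on each $B$.

Fix $k$ and $B$. Let $v\le1$ be the largest power of two with $v^{1+s}\le2^{(k-k_0)\beta}\Delta/R$. By (G4), on each cell of length $v$, the function $t\mapsto\mathsf M_kQ_x(t)$ is affine up to $\tilde O(\Delta/R)$.

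Put $r=R\Delta$ if $s\le1/2$, and $r=v/(4\ell)$ otherwise. For small $\eta$, both choices satisfy $R\Delta\le r\le v/(4\ell)$. With $\nu=v/(4\ell r)$, we claim that
$$n\Delta r^{2s}|B|\ge R^2,\qquad\mathcal N:=n\Delta r^{2s}\nu2^{-kd}\ge R^2.\tag{9}$$
To see this, ignore factors $R^{-C}$, where $C$ does not depend on $\eta$. Then $v\ge\Delta^{1/(1+s)}$ and $2^{-kd}\ge(\Delta/v^{1+s})^p$. The two left sides in (9) are at least

- $n\Delta^{1+2s}$ and $n\Delta^{p+2s}v^{1-p(1+s)}$, if $s\le1/2$;
- $n\Delta^{1+2s/(1+s)}$ and $n\Delta^{p+1}v^{2s-p(1+s)}$, if $s>1/2$.

Each is at least $n\Delta^{p+\gamma}\ge n^\varepsilon$. This proves (9) for small $\eta$.

*Step 2: local counts.* Let $t$ be a multiple of $r$ in the interior of a cell $K$ of length $\ell r$. Divide $[\hat Q_x(t)-2\Delta,\hat Q_x(t)+2\Delta]$ into consecutive intervals $A_1,\dots,A_4$ of length $\Delta$. They lie between $Q_x(t-4\ell\Delta)$ and $Q_x(t+4\ell\Delta)$, so the intervals for different $t$ are disjoint.

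By (G4), the conditional density on these intervals is $1/q_x(t-)+\tilde O(\Delta^s)$ to the left of $Q_x(t)$, and $1/q_x(t+)+\tilde O(\Delta^s)$ to the right. As $Q_x(t)\in A_2\cup A_3$, integration gives
$$F_x(A_1)-F_x(A_4)=\Delta J_x(t)+\tilde O(\Delta^{1+s}),\tag{10}$$
$$F_x(A_2)+F_x(A_3)-F_x(A_1)-F_x(A_4)=J_x(t)\{Q_x(t)-\hat Q_x(t)\}+\tilde O(\Delta^{1+s}).\tag{11}$$

*Step 3: finding large jumps.* Let $\hat J(t)$ be the mean of $1_B(X)(1_{A_1}-1_{A_4})(Y)/(\Delta|B|)$ over the first fresh batch. By (1) and (9), its stochastic error is $\tilde O(r^s/R)$. By (G4), $J_x(t)$ varies by $\tilde O(r^s/R)$ over $B$. So (10) gives
$$\hat J(t)=J_x(t)+\tilde O(r^sR^{-s'}),\qquad x\in B .$$
In each $K$, let $t_K$ maximize $\hat J$. By (G3) and (G4), $\hat J(t_K)\ge r^s/(2\ell)$. Using the intervals at $t_K$, set $\xi_K=(1_{A_2\cup A_3}-1_{A_1\cup A_4})/\hat J(t_K)$. By (11),
$$\hat Q_x(t_K)+\int\xi_K(x,y)\,dF_x(y)=Q_x(t_K)+\tilde O(\Delta R^{-s'}),\qquad x\in B.\tag{12}$$

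*Step 4: averaging.* Fix a cell $H$ of length $v$ and one of its two outer quarters. That quarter contains $\nu$ cells $K$. Let $\bar\xi$ be the average of their $\xi_K$. Estimate $\nu^{-1}\sum_K\mathsf M_kQ_x(t_K)$ by
$$\nu^{-1}\sum_K\mathsf M_k\hat Q_x(t_K)+\text{mean of }\mathsf M_k(x,X)\,\bar\xi(X,Y)\text{ over the second fresh batch},$$
where $\mathsf M_k(x,x')$ is the kernel of $\mathsf M_k$. By (12), the bias is $\tilde O(\Delta R^{-s'})$.

The summands are $\tilde O(2^{kd}/(\nu r^s))$, and are nonzero with probability $\tilde O(2^{-kd}\nu\Delta)$. The estimate is piecewise polynomial in $x$. Applying (1) to each coefficient bounds its stochastic error, uniformly in $x$, by
$$\tilde O\big(\Delta\mathcal N^{-1/2}+\Delta r^s/\mathcal N\big)=\tilde O(\Delta/R).$$

By Step 1, we have thus estimated $\mathsf M_kQ_x$ at the mean of the points $t_K$. The two outer quarters give two such means, at least $v/2$ apart. The line through the two estimates has error $\tilde O(\Delta R^{-s'})$ on $H$. Summing over the $O(\log n)$ values of $k$ completes the round. ∎

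**Proof of Theorem 1.** As $\beta\uparrow\min(\alpha,d)$, we have $p+\gamma\downarrow\kappa$. Choose $\beta$ close to this limit and apply the lemmas with a smaller $\varepsilon$. For $Q\in\mathcal G_n$, we obtain sets $\mathcal E_n(Q)$ of probability at least $1-n^{-2}$ that are disjoint for pyramids more than $\delta_n=n^{-1/\kappa+\varepsilon}$ apart. For $s=0$, this is Lemma 4. For $s>0$, take $\mathcal E_n(Q)=\{\|\hat Q-Q\|_\infty\le\delta_n/2\}$ and use Lemma 5.

Call $Q'$ *compatible* with the sample if $Q'\in\mathcal G_n$ and the sample lies in $\mathcal E_n(Q')$. Any two compatible pyramids are within $\delta_n$ of each other. Under the joint law, Borel–Cantelli shows that the truth is eventually compatible.

The posterior mass of incompatible members of $\mathcal G_n$ has expectation at most $n^{-2}$, so it tends to zero almost surely. By martingale convergence, for each $k$,
$$\limsup_n\Pi\big(\mathcal G_n^c\mid(X_i,Y_i)_{i\le n}\big)\le\Pi\big(\mathcal G_k^c\mid(X_i,Y_i)_{i\ge1}\big).$$
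The right side decreases to zero almost surely as $k\to\infty$. So the posterior concentrates on compatible pyramids, and Fubini's theorem completes the proof. ∎

**Proof of Theorem 2.** (a) For small $\eta>0$, put
$$v=n^{-1/(d+\gamma\alpha)-\eta},\qquad\delta=v^\alpha n^{-\eta},\qquad\zeta_n(x)=\delta\,\zeta((x-x_0)/v).$$
For fixed $j$, let $Q^j$ be obtained by adding $j\zeta_n$ to $Z_{[0,1]}$. By (C$_\alpha$) and the Cameron–Martin bound, the laws of $Q^j$ and $Q$ are within $C\delta v^{-\alpha}\to0$ in total variation.

We claim that, for almost every $Q$, the total variation distance between $P^n_{Q^j}$ and $P_Q^n$ also tends to zero. If $s=0$, then $nv^d\to0$, so with probability tending to one no $X_i$ lies in the support of $\zeta_n$.

If $s>0$, then $q$ is bounded above and away from zero, with constants depending on $Q$, and $q^j=(1+O(\delta))q$. At the point $Q_x(t)$, the two conditional densities equal $1/q_x(t)$ and $1/q^j_x(t')$, where $|t'-t|\le C\delta$.

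Suppose the smallest cell containing $t$ and $t'$ has level $m$. Then $t$ is within $C\delta$ of its midpoint, and (2) gives $|q_x(t)-q_x(t')|^2\le C(m+1)4^{-sm}$. The squared Hellinger distance at $x$ is therefore at most
$$C\delta^2+C\sum_m(m+1)4^{-sm}\min(1,2^m\delta)\le C\delta^\gamma\log^2n .$$
For a finite pyramid, the sum has finitely many terms and the bound holds with $\gamma=1$. Since $nv^d\delta^\gamma\log^2n\to0$, the claim follows.

Let $\delta'=n^{-\alpha/(d+\gamma\alpha)-\varepsilon}$, which is $o(\delta)$ for small $\eta$. With the sample drawn from $Q$, the two total variation bounds give
$$\Pr\big(|T_n-Q^j_{x_0}(\tau)|\le\delta'\big)=\Pr\big(|T_n-Q_{x_0}(\tau)|\le\delta'\big)+o(1).$$
Given the other processes, $Q_{x_0}(\tau)$ is a smooth function of $Z_{x_0,[0,1]}$ with positive derivative. So, outside an event of vanishing probability, the events on the left for $j=1,\dots,k$ are disjoint. The upper limit of the probability on the right is thus at most $1/k$, and $k$ is arbitrary.

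(b) Let $I=[0,2^{-m}]$ with $2^{-m}\asymp n^{-1-\varepsilon/2}$. Write $Y_i=Q_{X_i}(U_i)$ with independent uniform $U_i$. With probability tending to one, no $U_i$ lies in $I$, and then the sample does not involve $Z_I$.

Condition on everything except $Z_I$. By (3), the variable $Q_{x_0}(2^{-m-1})$ has conditional density at most $C\sqrt{a_m}/Q_{x_0}(I)\le2^{m+o(m)}$. It therefore falls within $n^{-1-\varepsilon}$ of the estimate with conditional probability at most $n^{-\varepsilon/2+o(1)}$. Dominated convergence finishes the proof. ∎

**Proof of Corollary 1.** The likelihood ratio of $P_{Q^{(n)}}$ to $P_Q$ is $1+O(v^\alpha)$, and equals one outside a covariate set of volume $O(v^d)$. The $n$-fold ratio has second moment at most $(1+Cv^{2\alpha+d})^n=O(1)$, which gives contiguity.

By Theorem 1 and contiguity, the credible interval lies within $n^{-1/\kappa+\varepsilon}$ of $Q_{x_0}(1/2)$ with probability tending to one. By (G1), the true median is at least $v^\alpha/(4\ell)$ from that point. Since $\kappa<2+d/\alpha$, the interval misses it when $\varepsilon$ is small. ∎
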